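\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\R}{\mathcal{R}_s}
\newcommand{\D}{\mathcal{D}_s}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}

\begin{document}

\title[Linear Energy-Preserving Iteration Schemes]{Linear Energy-Preserving Iteration Schemes for Gauss Collocation Integrators on Stiff Mass-Spring Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct iteration schemes for the Gauss integration of reversible linear Poisson systems in which the approximate time step is a reversible linear isometry of the energy norm, however few iterations are spent. The step is a product of elementary reflections, arranged in Gauss--Seidel type sweeps along a slowly growing step size. Our main result concerns mass-spring networks with $m$ nodes, a diagonal mass matrix, polynomial volume growth and a Poincar\'e inequality. These include box grids of any fixed dimension whose masses and spring constants vary arbitrarily between fixed positive bounds. Let $h$ be the step size in units of the fastest time scale. After a one-time computation of multilevel bases in $\mathcal{O}(m(1+h))$ operations, a Gauss step of any fixed order is approximated to accuracy $\eps$ in the operator norm with $\mathcal{O}(m\,\mathrm{polylog}(2+h)\log\frac1\eps\log\log\frac1\eps)$ operations. For large $h$, unpreconditioned Krylov methods and nearest-neighbor splittings need on the order of $h\log\frac1\eps$ passes through the network already for a long uniform chain. All results refer to exact arithmetic.
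\end{abstract}
\maketitle

\noindent
{\sc Keywords.} Poisson system; Gauss collocation; Quadratic Lie group; Householder reflection; Discrete adiabatic theorem; Multilevel basis\\
{\sc AMS-Classification.} 37M15; 65F10; 65F60; 65P10

\section{Introduction}

The subject of this article is the iterative solution of the linear systems that Gauss collocation integrators produce for a Poisson system
\begin{equation}\label{eq:sys}
\dot y=Ay,\qquad A=JQ\in\mathbb{R}^{n\times n},\qquad J^T=-J,\quad Q^T=Q>0 .
\end{equation}
Its energy is $\frac12\|y\|^2$. Here $\|\cdot\|$ stands for the norm of the inner product $\langle x,y\rangle=x^TQy$ and for the induced matrix norm. We assume throughout that the system is \emph{reversible}, i.e.\ that we are given a matrix $\Sigma$ with
\begin{equation}\label{eq:rev}
\Sigma^2=I,\qquad \Sigma^TQ\Sigma=Q,\qquad \Sigma A=-A\Sigma .
\end{equation}
Units are chosen such that $\|A\|\le1$, so that a step of size $h\gg1$ is a stiff one. The model case is a mass-spring network with positions $q\in\mathbb{R}^m$ and momenta $p\in\mathbb{R}^m$,
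\begin{equation}\label{eq:net}
y=\begin{pmatrix}q\\p\end{pmatrix},\quad
J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\quad
Q=\begin{pmatrix}K&0\\0&M^{-1}\end{pmatrix},\quad
\Sigma=\begin{pmatrix}I&0\\0&-I\end{pmatrix},
\end{equation}
with a sparse stiffness matrix $K>0$ and a diagonal mass matrix $M>0$.

The Gauss integrator of order $2s$ multiplies the state by the diagonal Pad\'e approximation $\R(hA)$, which lies in the Lie group $\mathcal{G}_Q=\{U: U^TQU=Q\}$. Maier, Marheineke and Frommer \cite{MMF} address the question of what remains of this structure when the linear solver is stopped early. They show that all iterates of their $Q$-Arnoldi approximation have the correct energy. Other solvers with conservative iterates are given in \cite{JM,SMB}. However, the $Q$-Arnoldi iterate depends non-linearly on the initial value. Its conservation property therefore says nothing about the distance of two solutions, about reversibility, or about the energy in a frequency band. To control these for all times, one wants the \emph{approximate step itself} to lie in $\mathcal{G}_Q$. A fixed polynomial in $A$ cannot achieve this: $\pi(A)\in\mathcal{G}_Q$ means $\pi(z)\pi(-z)=1$ on the spectrum, which forces $\pi$ to be constant once there are more than $2\deg\pi$ distinct eigenvalues.

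Approximations within the group are usually obtained by splitting, see \cite{CI,HLW,Suzuki}. For the exponential function, a polylogarithmic dependence on the accuracy is available through block decompositions on lattices \cite{HHKL} and through the recent product formulas of Murota, Dai and Koczor \cite{MDK}. Neither needs reversibility. Like unpreconditioned Krylov methods, however, they have a cost that grows at least linearly in $h$, which removes the reason for using an implicit integrator. Multilevel solvers overcome the stiffness, even for rough coefficients \cite{OZ}. But their iterates leave the group, and rescaling them restores only the energy of the one vector at hand. Direct solvers are exact. With nested dissection \cite{George} they are cheap in one and two space dimensions, whereas in three dimensions each solve takes on the order of $m^{4/3}$ operations.

In this paper, we show that membership in $\mathcal{G}_Q$ and multilevel efficiency can be had together. Our \emph{reflection scheme} returns a reversible element of $\mathcal{G}_Q$ for any number of sweeps. Consider networks \eqref{eq:net} with polynomial volume growth and a Poincar\'e inequality, for instance grids with rough coefficients of bounded contrast. For these, and for every fixed $s$, the scheme reaches accuracy $\eps$ with
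\[
\mathcal{O}\big(m\,\mathrm{polylog}(2+h)\,\log\tfrac1\eps\,\log\log\tfrac1\eps\big)
\]
operations per time step, after a set-up whose cost is comparable to $1+h$ multiplications by $A$ (Theorem~\ref{th:main}). We know of no earlier approximation of the Gauss step within $\mathcal{G}_Q$ whose cost is nearly linear in $m$ and polylogarithmic in $h$ for three-dimensional problems with variable coefficients. The difficulty is that isometries cannot damp an error, so the usual mechanism of convergence is unavailable. We use continuation instead. A sweep of reflections leaves a subspace invariant that encodes the Gauss step, and slowly changing sweeps carry this subspace from step size $0$ to step size $h$.

Several ingredients are borrowed. Sweeps of energy-preserving reflections are known as over-relaxation in Monte Carlo simulation \cite{Adler}. Their matrix form is the one in \cite{Puglisi}, and we bound their triangular factor as in \cite{Oswald}. Transport by slowly varying unitary matrices is the topic of discrete adiabatic theorems \cite{Costa,DKS}. An, Costa and Berry \cite{ACB} report a missing step in the published proof of the high-order version, so we prove the estimate we need in full, following the idea of superadiabatic projections \cite{Nenciu}. Our multilevel bases are related to those of \cite{BPX,OZ} and to smoothed aggregation \cite{VMB}.

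The material is arranged as follows. Section~\ref{sec:pade} writes the Gauss step in terms of a subspace and introduces the sweeps. Section~\ref{sec:slow} proves the adiabatic estimate, and Section~\ref{sec:scheme} derives from it the convergence of the reflection scheme for general bases. Section~\ref{sec:multi} constructs multilevel bases and contains the main result. Section~\ref{sec:long} treats the long-term behavior and gives a lower bound for local schemes.

\section{Pad\'e approximations and reflections}\label{sec:pade}

We have $\R(z)=\D(z)/\D(-z)$, where $\D$ is a real polynomial of degree $s$ with $\D(0)=1$ and all zeros in the open left half plane \cite{HW}. In particular,
\begin{equation}\label{eq:size}
|\D(\im x)|\asymp(1+|x|)^s,\qquad x\in\mathbb{R},
\end{equation}
where $\asymp$ denotes two-sided bounds with positive constants depending only on $s$. The matrix $A$ is skew-adjoint with respect to $\langle\cdot,\cdot\rangle$. Hence $F(t)=\D(tA)$ is invertible for real $t$, and $\R(tA)\in\mathcal{G}_Q$, cf.\ \cite[Theorem~3]{MMF}. Orthogonality of state vectors refers to $\langle\cdot,\cdot\rangle$. We put $\mathcal{Y}_\pm=\ker(\Sigma\mp I)$ and $m=\dim\mathcal{Y}_-$.

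\begin{lemma}\label{lem:refl}
Let $P(t)$ be the orthogonal projector onto $F(t)\mathcal{Y}_-$. Then
\[
\R(tA)\Sigma=I-2P(t).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:rev} we have $\Sigma F(t)=F(-t)\Sigma$, and thus $\R(tA)\Sigma F(t)=F(t)\Sigma$. So $\R(tA)\Sigma$ acts as $\pm I$ on $F(t)\mathcal{Y}_\pm$. Since it is an isometry, these two eigenspaces are orthogonal.
\end{proof}

Applying $P(t)$ requires a linear solve, but a basis of its range is explicit. Given a basis $b_1,\dots,b_m$ of $\mathcal{Y}_-$, we put $v_i=F(t)b_i$ and define the \emph{sweep}
\begin{equation}\label{eq:sweep}
S(t)=H_m\cdots H_1\in\mathcal{G}_Q,\qquad H_iy=y-2\,\frac{\langle v_i,y\rangle}{\langle v_i,v_i\rangle}\,v_i .
\end{equation}
For the midpoint rule, the network \eqref{eq:net} and the coordinate basis, $H_i$ is the update
\[
\alpha\gets\frac{t(Kq)_i+2p_i}{M_{ii}+t^2K_{ii}/4},\qquad q_i\gets q_i-\tfrac t2\alpha,\qquad p_i\gets p_i-M_{ii}\alpha .
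\]
This is an SOR step with relaxation parameter $2$.

Let $V=[v_1|\cdots|v_m]$ and $\Gamma=V^TQV$, and let $T$ be the lower triangular matrix with $T+T^T=\Gamma$. Then
\begin{equation}\label{eq:PG}
P=V\Gamma^{-1}V^TQ,\qquad\text{and we put}\qquad G=V\Gamma^{-1}T\,\Gamma^{-1}V^TQ .
\end{equation}

\begin{lemma}\label{lem:sweep}
We have $S=I-VT^{-1}V^TQ$. The range of $I-S$ equals that of $P$, and
\begin{equation}\label{eq:G}
(I-S)G=P,\qquad PG=G .
\end{equation}
\end{lemma}
\begin{proof}
The sweep gives $Sy=y-V\alpha$ with $\frac12\Gamma_{ii}\alpha_i=\langle v_i,y-\sum_{j<i}\alpha_jv_j\rangle$, i.e.\ $T\alpha=V^TQy$. The other assertions follow by multiplying out.
\end{proof}

\section{Slowly varying orthogonal iterations}\label{sec:slow}

We first fix the pace of the continuation. For an integer $r\ge1$ and a real number $a\ge1$, let
\begin{equation}\label{eq:k}
k_i=\lceil a/i\rceil,\quad i=1,\dots,r+1,\qquad k=\sum_{i=1}^{r+1}k_i\le a\big(1+\log(r+1)\big)+r+1 .
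\end{equation}
Let $\sigma$ be the convolution of the Heaviside function with the uniform probability densities on $[0,k_1],\dots,[0,k_{r+1}]$. This is a classical construction, cf.\ \cite[Section~1.3]{Hoer}. The function $\sigma\in\mathcal{C}^r(\mathbb{R})$ is non-decreasing, vanishes for $x\le0$ and equals $1$ for $x\ge k$. The derivative of the $i$-th density is a measure of total variation $2/k_i\le2i/a$. Differentiating the first $i$ densities once each gives
\begin{equation}\label{eq:sigma}
|\sigma^{(i)}(x)|\le i!\,(2/a)^i,\qquad 1\le i\le r .
\end{equation}
The numbers $\sigma(1),\dots,\sigma(k)$ are obtained in $\mathcal{O}(rk)$ operations by applying $r+1$ moving averages to the values of an integrated cardinal B-spline at the integers.

\begin{theorem}\label{th:adia}
For $u\in[0,1]$, let $S(u)\in\mathcal{G}_Q$, let $P(u)$ be the orthogonal projector onto the range of $I-S(u)$, and let $G(u)$ satisfy \eqref{eq:G}. Assume that $P$ and $G$ are smooth with
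\begin{equation}\label{eq:cauchy}
\|P^{(i)}(u)\|\le3\,i!\,\delta^{-i},\qquad\|G^{(i)}(u)\|\le\beta\,i!\,\delta^{-i},\qquad i\ge0,
\end{equation}
where $0<\delta\le1$ and $\beta\ge3$. If $a\ge512\beta r/\delta$, then $W=S(\sigma(k))\cdots S(\sigma(1))$ satisfies
\[
\|WP(0)W^{-1}-P(1)\|\le8k\,2^{-r}.
\]
\end{theorem}

\begin{proof}
Within the proof we write $S,P,G$ for the functions $S\circ\sigma$, $P\circ\sigma$, $G\circ\sigma$ on $\mathbb{R}$, and we put $\bar P=I-P$. Since $S$ is an isometry, $S\bar P=\bar P$ and $SP=PS$. For a matrix function $X$ on $\mathbb{R}$ let $X^-(x)=X(x-1)$ and $\nabla X=X-X^-$. We construct subspaces that the sweeps map onto each other up to an exponentially small defect.

\emph{Step 1: Norms.} With $\mu=32\beta$ we define
\[
|X|_\nu=\sum_{i=0}^\nu\binom\nu i\mu^i\sup_x\|X^{(i)}(x)\|,\qquad 0\le\nu\le r .
\]
These norms increase with $\nu$. They are submultiplicative by the Leibniz rule, because $\binom{\nu}{i+j}\binom{i+j}{i}\le\binom\nu i\binom\nu j$. From $\nabla X(x)=\int_0^1X'(x-\xi)\,d\xi$ we get
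\begin{equation}\label{eq:nabla}
|\nabla X|_\nu\le|X'|_\nu\le\mu^{-1}|X|_{\nu+1}.
\end{equation}
If $\|f^{(j)}\|\le c\,j!\,\delta^{-j}$ on $[0,1]$ for all $j$, then \eqref{eq:sigma} and Fa\`a di Bruno's formula give, for $1\le i\le r$,
\[
\|(f\circ\sigma)^{(i)}\|\le c\,i!\Big(\frac2a\Big)^i\sum_{j=1}^i\binom{i-1}{j-1}\delta^{-j}\le c\,i!\Big(\frac4{a\delta}\Big)^i .
\]
As $4r\mu/(a\delta)\le\frac14$, the terms with $i\ge1$ contribute at most $c/3$ to $|f\circ\sigma|_r$. With \eqref{eq:cauchy} and $\|P\|,\|\bar P\|\le1$ this yields
\begin{equation}\label{eq:bounds}
|P|_r,\,|\bar P|_r\le2,\qquad|\nabla P|_{r-1}\le\mu^{-1},\qquad|G|_r,\,|G-P|_r\le2\beta .
\end{equation}

\emph{Step 2: The invariance equation.} Let $X=PX\bar P$. Then $Y=\bar P+X$ is a projector of the same rank as $\bar P$. We have $S-Y=SP-X$ and $(S-Y)Y=(S-I)X$. Moreover, \eqref{eq:G} gives $SP-X=(I-S)(G-P-GX)$. Inserting $Y^-=Y-\nabla(X-P)$, we obtain
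\begin{equation}\label{eq:defect}
(S-Y)Y^-\bar P=(S-I)\big(X-\Psi(X)\big),
\end{equation}
where
\[
\Psi(X)=(GX-G+P)\cdot\nabla(X-P)\cdot\bar P .
\]
Note that again $\Psi(X)=P\Psi(X)\bar P$.

\emph{Step 3: An approximate solution.} Let $\nu<r$ and $|X|_{\nu+1},|\tilde X|_{\nu+1}\le1$. By \eqref{eq:nabla} and \eqref{eq:bounds},
\begin{align*}
|\Psi(X)|_\nu&\le4\beta\cdot\tfrac2\mu\cdot2=\tfrac12,\\
|\Psi(X)-\Psi(\tilde X)|_\nu&\le\big(2\beta\cdot\tfrac2\mu+4\beta\cdot\tfrac1\mu\big)\cdot2\,|X-\tilde X|_{\nu+1}=\tfrac12|X-\tilde X|_{\nu+1}.
\end{align*}
Put $X_0=0$ and $X_{i+1}=\Psi(X_i)$. By induction, for $0\le i<r$,
\[
|X_i|_{r-i}\le\tfrac12,\qquad|X_{i+1}-X_i|_{r-i-1}\le2^{-i-1}.
\]
Since $\nabla P$ vanishes for $x\le0$ and for $x\ge k+1$, induction also shows that $X_i$ vanishes for $x\le0$ and for $x\ge k+i$. From now on we take $X=X_{r-1}$. Then $|X-\Psi(X)|_0\le2^{-r}$ and $|\nabla Y|_0\le2/\mu\le\frac12$.

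\emph{Step 4: Accumulation of the defects.} For integers $j$, let $\hat P_j$ be the orthogonal projector onto the range of $Y(j)$. All these projectors have the same rank, and $\hat P_0=\bar P(0)$, $\hat P_{k+r}=\bar P(k)$. For $z_0$ in the range of $\bar P(j)$, put $z=Y(j-1)z_0$. Since $z_0\perp X(j)z_0$, we have
\[
\|z\|\ge\|Y(j)z_0\|-\tfrac12\|z_0\|\ge\tfrac12\|z_0\| .
\]
By dimension, the vectors $z$ therefore fill the range of $\hat P_{j-1}$. Now \eqref{eq:defect} gives $\|S(j)z-Y(j)z\|\le2\cdot2^{-r}\|z_0\|\le4\cdot2^{-r}\|z\|$, so that
\[
\|(I-\hat P_j)S(j)\hat P_{j-1}\|\le4\cdot2^{-r}.
\]
Orthogonal projectors of equal rank satisfy $\|\hat P-\hat P'\|=\|(I-\hat P)\hat P'\|$. Hence
\[
\|S(j)\hat P_{j-1}S(j)^{-1}-\hat P_j\|\le4\cdot2^{-r}.
\]
All $S(j)$ are isometries, so these errors add up to at most $4(k+r)2^{-r}\le8k\,2^{-r}$ over $j=1,\dots,k+r$. The last $r$ factors equal $S(k)$ and commute with $\bar P(k)$. They can thus be omitted without changing the norm of the error.
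\end{proof}

The theorem controls only where the subspace goes. Within the subspace, $W$ acts as a rotation about which we know nothing. By Lemma~\ref{lem:refl}, we do not need to.

\section{Reflection iteration schemes}\label{sec:scheme}

\subsection{The scheme}

We divide $[0,h]$ into $\Lambda$ \emph{stages} $[h_{l-1},h_l]$, where
\begin{equation}\label{eq:stages}
\Lambda=1+\max\{0,\lceil\log_2h\rceil\},\qquad h_0=0,\qquad h_l=2^{l-\Lambda}h\quad(1\le l\le\Lambda).
\end{equation}
Thus $h_l\le2^{l-1}$. For each stage we choose a basis of $\mathcal{Y}_-$ and denote its sweeps \eqref{eq:sweep} by $S_l(t)$. With $t_{l,j}=h_{l-1}+\sigma(j)(h_l-h_{l-1})$, the \emph{reflection scheme} replaces $\R(hA)$ by
\begin{equation}\label{eq:U}
U=W\Sigma W^{-1}\Sigma,\qquad W=W_\Lambda\cdots W_1,\qquad W_l=S_l(t_{l,k})\cdots S_l(t_{l,1}).
\end{equation}
Applying $W^{-1}$ means running through the same reflections backwards. One time step therefore consists of $2\Lambda k$ sweeps and two applications of $\Sigma$. As in a Richardson iteration with Chebyshev parameters, the number of sweeps is fixed in advance.

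\subsection{Convergence and structure preservation}

The speed of convergence is governed by the same quantities as for the Gauss--Seidel method.

\begin{definition}\label{def:adm}
A basis of $\mathcal{Y}_-$ is \emph{$(\kappa,\chi)$-admissible} on a stage if its indices split into at most $\chi$ consecutive groups, called colors, such that for all $t$ in the stage
\begin{itemize}
\item[(i)] the spectral condition number of $\Gamma(t)$ is at most $\kappa$,
\item[(ii)] $\Gamma_{ij}(t)=0$ whenever $i\ne j$ have the same color.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:ana}
There is $\delta_s\in(0,1]$, depending only on $s$, with the following property. For a $(\kappa,\chi)$-admissible basis on the stage $[h_{l-1},h_l]$, the matrices \eqref{eq:PG}, regarded as functions of $u$ through $t=h_{l-1}+u(h_l-h_{l-1})$, satisfy \eqref{eq:cauchy} with $\delta=\delta_s$ and $\beta=9\kappa\log_2(4\chi)$.
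\end{lemma}
\begin{proof}
After the substitution $y\mapsto Q^{1/2}y$ we may assume $Q=I$. Fix $t$ in the stage, and let $w\in\mathbb{C}$ with $|w|\le\delta(h_l-h_{l-1})$, $\delta\le1$. For an eigenvalue $\im\omega$ of $A$ we have $|w\omega|\le\delta(1+t|\omega|)$. Indeed, $h_l-h_{l-1}\le t$ for $l\ge2$, and $h_1|\omega|\le1$. By Taylor expansion and \eqref{eq:size},
\[
|\D(\im(t+w)\omega)-\D(\im t\omega)|\le C_s\delta\,|\D(\im t\omega)| .
\]
As $A$ is normal, we can choose $\delta=\delta_s$ such that $Z=F(t+w)F(t)^{-1}$ satisfies $\|Z-I\|\le\frac15$.

Let $V_0,\Gamma_0$ belong to $t$, and let $V=ZV_0$, $\Gamma=V^TV$ and $T$ belong to $t+w$. Transposes are taken without conjugation, so that \eqref{eq:PG} is rational in $w$. The matrix $O=V_0\Gamma_0^{-1/2}$ has orthonormal columns, and $\Theta=O^TZ^TZO$ satisfies $\|\Theta-I\|\le\frac{11}{25}<\frac12$. We have
\[
\Gamma=\Gamma_0^{1/2}\Theta\,\Gamma_0^{1/2},\qquad V\Gamma^{-1}=ZO\Theta^{-1}\Gamma_0^{-1/2},\qquad P=ZO\Theta^{-1}O^TZ^T .
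\]
Thus $P$ and $G$ have no poles in the disc, and
\[
\|P\|\le3,\qquad\|\Gamma\|\le\tfrac32\|\Gamma_0\|,\qquad\|G\|\le\big(\tfrac{12}5\big)^2\|\Gamma_0^{-1}\|\,\|T\| .
\]
The entries of $\Gamma$ are polynomials in the step size, so property (ii) persists for complex values. Hence $T$ is half the diagonal of $\Gamma$ plus the part of $\Gamma$ below the diagonal color blocks. By repeated bisection of the set of colors, the latter is a sum of $\lceil\log_2\chi\rceil$ matrices, each made up of submatrices of $\Gamma$ in disjoint rows and disjoint columns. Each of these has norm at most $\|\Gamma\|$. Consequently $\|T\|\le\log_2(4\chi)\|\Gamma\|$ and $\|G\|\le\beta$. Cauchy's estimates now give \eqref{eq:cauchy}.
\end{proof}

\begin{theorem}\label{th:conv}
Let \eqref{eq:sys} be reversible with $\|A\|\le1$, and let $U$ be given by \eqref{eq:U}.
\begin{itemize}
\item[(i)] For any bases and any $r$ and $a$, we have $U\in\mathcal{G}_Q$ and $\Sigma U\Sigma=U^{-1}$.
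\item[(ii)] Let the basis of every stage be $(\kappa,\chi)$-admissible, and put $\beta=9\kappa\log_2(4\chi)$ and $a=512\beta r/\delta_s$. Then
\[
\|U-\R(hA)\|\le16\Lambda k\,2^{-r},\qquad k\le C_s\beta r\log(r+1).
\]
In particular, accuracy $\eps\in(0,1)$ is reached with some $r\le C_s\log(\beta\Lambda/\eps)$.
\end{itemize}
Here $C_s$ depends only on $s$.
\end{theorem}
\begin{proof}
Part (i) follows from $W,\Sigma\in\mathcal{G}_Q$ and $\Sigma^2=I$.

For (ii), Lemmas~\ref{lem:sweep} and \ref{lem:ana} allow us to apply Theorem~\ref{th:adia} on each stage, which gives
\[
\|W_lP(h_{l-1})W_l^{-1}-P(h_l)\|\le8k\,2^{-r}.
\]
The projectors $P(t)$ do not depend on the basis. Adding up over the stages, we obtain $\|WP(0)W^{-1}-P(h)\|\le8\Lambda k\,2^{-r}$. By Lemma~\ref{lem:refl}, $\Sigma=I-2P(0)$ and
\[
U-\R(hA)=-2\big(WP(0)W^{-1}-P(h)\big)\Sigma .
\]
This proves the error bound. The bound for $k$ is \eqref{eq:k}. Together they bound the error by a constant times $\beta\Lambda2^{-r/2}$, which gives the last assertion.
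\end{proof}

For moderate step sizes the coordinate basis is good enough, whatever the sparsity graph looks like.

\begin{corollary}\label{cor:sparse}
Let \eqref{eq:sys} be reversible with $\|A\|\le1$, and let $J$ and $Q$ have at most $n_0$ non-zero entries per row. Assume that $\Sigma$ and the principal submatrix of $Q$ belonging to $\mathcal{Y}_-$ are diagonal. For $h\le h_{\max}$, the reflection scheme reaches accuracy $\eps\in(0,1)$ with at most $Cn\lambda\log\lambda$ operations per time step, where $\lambda=2+\log\frac1\eps$ and $C=C(s,n_0,h_{\max})$.
\end{corollary}
\begin{proof}
The normalized coordinate vectors in $\mathcal{Y}_-$ are orthonormal, so \eqref{eq:size} gives $\kappa\le C_s(1+h)^{2s}$. The vectors $v_i$ and $Qv_i$ and the rows of $\Gamma$ have their non-zero entries in a bounded number of positions, which do not depend on $t$. Hence a greedy coloring needs a bounded number of colors, and a sweep costs $\mathcal{O}(n)$ operations.
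\end{proof}

\section{Multilevel bases for stiff networks}\label{sec:multi}

For large $h$ the coordinate basis is ill-conditioned. Since Theorem~\ref{th:conv} allows any basis, the scheme can be preconditioned without leaving the group. We now do this for the network \eqref{eq:net}.

\subsection{Assumptions on the network}

Two nodes are neighbors if the corresponding entry of $K$ is non-zero, and distances are measured in the resulting graph. We write $\|x\|_M^2=x^TMx$. We assume that nested partitions $\mathcal{T}_0,\mathcal{T}_1,\dots$ of the nodes into \emph{cells} are given, where $\mathcal{T}_0$ consists of the single nodes. Let $\Pi_j$ be the $M$-orthogonal projector onto the vectors that are constant on each cell of $\mathcal{T}_j$. For constants $C_0$ and $d$ and all $j$ we require:
\begin{itemize}
\item[(A1)] Each cell of $\mathcal{T}_j$ has diameter at most $C_02^j$, and each cell of $\mathcal{T}_{j+1}$ consists of at most $C_0$ cells of $\mathcal{T}_j$.
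\item[(A2)] For $R\ge1$, each ball of radius $R2^j$ meets at most $C_0R^d$ cells of $\mathcal{T}_j$.
\item[(A3)] $\|x-\Pi_jx\|_M^2\le C_04^j\,x^TKx$ for all $x\in\mathbb{R}^m$.
\end{itemize}

As an example, take a box in $\mathbb{Z}^d$ with springs between nearest neighbors. Let the masses and the spring constants vary arbitrarily between fixed positive bounds, and let some nodes be tied to the ground by springs obeying the same upper bound. For $\mathcal{T}_j$ we intersect the box with the dyadic cubes of side $2^j$. Then (A1) and (A2) are clear. Condition (A3) holds because the smallest positive eigenvalue of the graph Laplacian of a box with at most $2^j$ nodes per side is at least $4^{1-j}$. With units fixed by the coefficient bounds, $C_0$ depends only on $d$ and the ratios of these bounds. The benchmark chain of \cite{MMF} is of this type, and so is the standard finite difference discretization of a wave equation on a box with rough coefficients and Dirichlet boundary conditions.

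\subsection{Construction of the bases}

We identify $x\in\mathbb{R}^m$ with $(0,Mx)\in\mathcal{Y}_-$, which has norm $\|x\|_M$. On $\mathcal{Y}_-$, the matrix $-A^2$ then acts as $L=M^{-1}K$. This matrix is $M$-selfadjoint with spectrum in $(0,1]$, and we put $\Omega=L^{1/2}$.

Fix a stage $[h_{l-1},h_l]$, and let $N\ge0$ be the least integer with $2^N\ge h_l$, so that $N\le l-1$. For $t$ in the stage and $\omega\in[0,1]$ we have $1+t\omega\asymp1+2^N\omega$. Since $\|F(t)x\|^2=\langle x,\D(-tA)\D(tA)x\rangle$, and since $\D(-z)\D(z)$ is a polynomial in $z^2$, \eqref{eq:size} gives
\begin{equation}\label{eq:norm}
\|F(t)x\|\asymp\|(I+2^N\Omega)^sx\|_M .
\end{equation}
So we need a localized basis that is stable in a discrete Sobolev norm of order $s$. We obtain it by smoothing Haar vectors with polynomials in $L$. With $\omega=\sin\theta$, $\theta\in[0,\frac\pi2]$, define
\[
\phi_i(\omega^2)=\Big(\frac{\sin(2^i\theta)}{2^i\sin\theta}\Big)^{2s+2},\qquad\pi_j=\sum_{i=0}^{\min\{j,N\}}2^{si}\phi_i,\qquad g_j=1-\frac{\pi_j}{\pi_N}.
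\]
Here $\phi_i$ is a power of a Fej\'er kernel. It is a polynomial in $\omega^2$ of degree $(s+1)(2^i-1)$.

\begin{lemma}\label{lem:poly}
For $\omega\in(0,1]$ we have
\[
\pi_N(\omega^2)\asymp2^{sN}(1+2^N\omega)^{-s},\qquad\sum_{j\ge0}4^j\omega^2g_j(\omega^2)^2\le C_s .
\]
\end{lemma}
\begin{proof}
Clearly $0\le\phi_i\le\min\{1,(2^i\omega)^{-2s-2}\}$. If $2^i\omega\le1$, then $2^i\theta\le\frac\pi2$ and therefore $\phi_i\ge(2/\pi)^{2s+2}$. Summing geometric series gives $\pi_N\le4\min\{2^N,1/\omega\}^s$. The term with the largest $i\le N$ such that $2^i\omega\le1$ gives a lower bound of the same order. This proves the first claim.

We have $0\le g_j\le1$, and $g_j=0$ for $j\ge N$. If $j<N$ and $2^j\omega\ge1$, then $\pi_N\asymp\omega^{-s}$ and
\[
\pi_N-\pi_j\le\sum_{i>j}2^{si}(2^i\omega)^{-2s-2}\le\omega^{-s}(2^j\omega)^{-2}.
\]
Thus $g_j\le C_s\min\{1,(2^j\omega)^{-2}\}$ for all $j$. The terms of the sum are then bounded by $C_s^2\min\{(2^j\omega)^2,(2^j\omega)^{-2}\}$, and the second claim follows.
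\end{proof}

For $1\le j\le N$, choose an $M$-orthonormal basis of the range of $\Pi_{j-1}-\Pi_j$ such that each vector is supported in one cell of $\mathcal{T}_j$. By (A1) there are at most $C_0$ such vectors per cell, and we say that they have \emph{level} $j$. We add the normalized indicator vectors of the cells of $\mathcal{T}_N$ and count them as level $N$. Together these Haar vectors form an $M$-orthonormal basis of $\mathbb{R}^m$. For a fixed integer $j_0\ge0$, we replace each Haar vector $\psi$ of level $j$ by
\begin{equation}\label{eq:basis}
b=\pi_{j+j_0}(L)\,\psi .
\end{equation}

\begin{proposition}\label{prop:basis}
Under \textup{(A1)--(A3)} there are $j_0$ and $C$, depending only on $s$, $d$ and $C_0$, such that the following holds on every stage.
\begin{itemize}
\item[(i)] Suitably ordered, the vectors \eqref{eq:basis} form a $(C,C(N+1))$-admissible basis.
\item[(ii)] A sweep costs at most $Cm(N+1)$ operations.
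\item[(iii)] The basis can be computed in $Cm2^N$ operations.
\end{itemize}
\end{proposition}
\begin{proof}
Let $B$ be the linear map that sends each $\psi$ to its vector $b$. Since $g_j=0$ for $j\ge N$,
\[
\pi_N(L)^{-1}B=I-E,\qquad E=\sum_{j=1}^Ng_{j+j_0}(L)\,(\Pi_{j-1}-\Pi_j).
\]
The projectors $\Pi_{j-1}-\Pi_j$ have mutually orthogonal ranges, which lie in the range of $I-\Pi_j$. For the $M$-adjoint $E^*$, assumption (A3) and Lemma~\ref{lem:poly} therefore give
\begin{align*}
\|E^*x\|_M^2&=\sum_{j=1}^N\|(\Pi_{j-1}-\Pi_j)\,g_{j+j_0}(L)x\|_M^2\\
&\le C_0\sum_{j=1}^N4^j\|\Omega\,g_{j+j_0}(L)x\|_M^2\;\le\;C_0C_s4^{-j_0}\|x\|_M^2 .
\end{align*}
We fix $j_0$ such that $C_0C_s4^{-j_0}\le\frac14$. Then $\|E\|_M\le\frac12$. By \eqref{eq:norm} and the first part of Lemma~\ref{lem:poly},
\[
\|F(t)Bx\|\asymp2^{sN}\|\pi_N(L)^{-1}Bx\|_M\asymp2^{sN}\|x\|_M
\]
for all $t$ in the stage. As the Haar vectors are orthonormal, the vectors \eqref{eq:basis} form a basis, and the condition number of $\Gamma(t)$ is bounded in terms of $s$ alone.

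Next we turn to locality. A multiplication by $L$, $A$ or $Q$ enlarges a support by at most one edge, and $\deg\pi_{j+j_0}\le(s+1)2^{j+j_0}$. Let $b$ have level $j$. By (A1), the vectors $b$, $v=F(t)b$ and $Qv$, and all intermediate results in their computation, are supported in a ball of radius $R2^j$ around a node of the cell of $\psi$. Here $R$ depends only on $s$, $C_0$ and $j_0$. By (A2), each of these balls meets only a bounded number of the other balls of level $j$. A greedy coloring thus splits each level into a bounded number of colors, such that balls of the same color are disjoint. We use different colors for different levels and order the basis by color. This proves (i).

By (A2) with $j=0$, each node has a bounded number of neighbors. Computing $v$ and $Qv$ from $b$ and applying the reflection therefore takes a number of operations proportional to the size of the ball. Summed over one color this is $\mathcal{O}(m)$, which proves (ii).

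Finally, the Chebyshev recurrence for the Fej\'er kernels evaluates \eqref{eq:basis} with $\mathcal{O}(2^j)$ multiplications by $L$ inside the ball. The Haar vectors and the coloring take $\mathcal{O}(m)$ operations per level. So level $j$ costs $\mathcal{O}(m2^j)$ operations, and summation over $j\le N$ gives (iii).
\end{proof}

\subsection{Cost of a stiff time step}

We can now state the main result.

\begin{theorem}\label{th:main}
Consider a network \eqref{eq:net} with $m$ nodes and $\|A\|\le1$ that satisfies \textup{(A1)--(A3)}. Let $s\ge1$, $h>0$ and $\eps\in(0,1)$, and put
\[
\Lambda=1+\max\{0,\lceil\log_2h\rceil\},\qquad\lambda=2+\log(\Lambda/\eps).
\]
With the bases \eqref{eq:basis} and suitable $r$ and $a$, the reflection scheme yields a matrix $U$ with the following properties.
\begin{itemize}
\item[(i)] $U^TQU=Q$ and $\Sigma U\Sigma=U^{-1}$ hold exactly.
\item[(ii)] $\|U-\R(hA)\|\le\eps$.
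\item[(iii)] Applying $U$ to a vector takes at most $Cm\,\Lambda^2\log(2\Lambda)\,\lambda\log\lambda$ operations.
\end{itemize}
The bases do not depend on $\eps$ and are computed once, for all time steps, in at most $Cm(1+h)$ operations. The constant $C$ depends only on $s$, $d$ and $C_0$.
\end{theorem}
\begin{proof}
On every stage we have $N+1\le\Lambda$. By Proposition~\ref{prop:basis}, Theorem~\ref{th:conv} applies with $\kappa=\mathcal{O}(1)$ and $\chi=\mathcal{O}(\Lambda)$, hence with $\beta=\mathcal{O}(\log(2\Lambda))$. It gives (i) and (ii) with $r=\mathcal{O}(\lambda)$ and $k=\mathcal{O}(\log(2\Lambda)\,\lambda\log\lambda)$. A time step consists of $2\Lambda k$ sweeps of cost $\mathcal{O}(m\Lambda)$ each, which proves (iii). The bases cost $\sum_{l\le\Lambda}\mathcal{O}(m2^{l-1})=\mathcal{O}(m(1+h))$ operations.
\end{proof}

The only other precomputation is that of the $k$ numbers $\sigma(j)$, which depend on the network only through $d$ and $C_0$.

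\section{Long-term behavior and comparison with local schemes}\label{sec:long}

\subsection{Long-term behavior}

Since $U\in\mathcal{G}_Q$, any two numerical solutions keep their distance in the energy norm forever. In addition, the solver error causes no drift in the distribution of the energy over frequency bands. To make this precise, take real numbers $c_j$ with $\gamma=\sum_{j\ge1}j|c_j|<\infty$ and put
\[
\mathcal{I}(y)=\sum_{j\ge0}c_j\langle y,\R(hA)^jy\rangle .
\]
This is an invariant of \eqref{eq:sys} and of the exact Gauss integrator. It weights a mode that the integrator turns through the angle $\vartheta$ by $\sum_jc_j\cos(j\vartheta)$, which can be any smooth even periodic function of $\vartheta$.

\begin{proposition}\label{prop:long}
Let $U\in\mathcal{G}_Q$ with $\|U-\R(hA)\|\le\eps$, and let $y_i=U^iy_0$. Then
\[
|\mathcal{I}(y_i)-\mathcal{I}(y_0)|\le2\gamma\eps\|y_0\|^2\qquad\text{for all }i\ge0 .
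\]
\end{proposition}
\begin{proof}
The numbers $\langle y_i,U^jy_i\rangle$ and $\|y_i\|$ do not depend on $i$, and $\|U^j-\R(hA)^j\|\le j\eps$.
\end{proof}

\subsection{A lower bound for local schemes}

We say that a map $\Phi$, linear or not, has \emph{range} $\varrho$ if $\Phi(y)$ vanishes at all nodes whose distance from the support of $y$ exceeds $\varrho$. An unpreconditioned Krylov method with at most $\varrho$ multiplications by $A$ has range $\varrho$. This includes the $Q$-Arnoldi approximation. A splitting method with $\varrho$ factors, each of which couples only neighboring nodes, has range $\varrho$ as well.

\begin{proposition}\label{prop:lower}
Consider the chain with $M=I$ and $K=\frac14\mathrm{tridiag}(-1,2,-1)$. There are $c,h_*>0$, depending only on $s$, such that for $h\ge h_*$, $\varrho\ge0$ and all sufficiently large $m$, every map $\Phi$ of range $\varrho$ satisfies
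\[
\sup_{y\ne0}\frac{\|\Phi(y)-\R(hA)y\|}{\|y\|}\ge c\,e^{-\varrho/(ch)} .
\]
\end{proposition}
\begin{proof}
Let $\tau$ be a zero of $\D(-z)$, so that $\Re\tau>0$ and $\D(\tau)\ne0$. For large $h$, the equation $\sinh(\theta/2)=\tau/h$ has a solution $\theta=2\tau/h+\mathcal{O}(h^{-3})$. Let $\eta$ be a fixed smooth function that vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. On the infinite chain $\mathbb{Z}$ we put
\[
q_j=\eta(j/h)\,e^{-\theta j},\qquad w=(q,\tau q/h),\qquad z=\D(-hA)w .
\]
At the nodes $j>h+s$ we have $(hA)^iw=\tau^iw$ for $i\le s$. Hence $z$ is supported in $[-s,h+s]$, and to the right of this interval $\D(hA)w=\D(\tau)w$.

For $i\le s+1$, the $i$-th differences of $q$ have Euclidean norm $\mathcal{O}(h^{1/2-i})$. This gives $\|(hA)^iw\|=\mathcal{O}(h^{-1/2})$ for $i\le s$, and thus $\|z\|=\mathcal{O}(h^{-1/2})$. On the other hand, consider the first $\lfloor h\rfloor$ nodes beyond $h+s+\varrho$. There the momenta of $\D(hA)w$ have Euclidean norm at least $c'h^{-1/2}e^{-\varrho/(c'h)}$, with $c'>0$ depending only on $s$.

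Now cut off $w$ far to the right and place the resulting vector $\tilde w$ in the interior of a long finite chain. Then $\D(-hA)\tilde w=z+e$, where $\|e\|$ is as small as we please, and
\[
\R(hA)z=\D(hA)\tilde w-\R(hA)e .
\]
So the momenta of $\R(hA)z$ at the nodes just considered have norm at least $c\,e^{-\varrho/(ch)}\|z\|$. The same inequality holds for a non-zero vector $y\in\{\Re z,\Im z\}$. Since $\Phi(y)$ vanishes at these nodes, the claim follows.
\end{proof}

Local schemes thus need $\varrho\ge ch\log(c/\eps)$, whether or not they preserve energy. The same chain satisfies (A1)--(A3), so Theorem~\ref{th:main} reduces the dependence on $h$ from linear to polylogarithmic. It can do so because the coarse vectors in \eqref{eq:basis} have large supports. For fixed $h\ge h_*$, Proposition~\ref{prop:lower} also shows that the $\mathcal{O}(\log\frac1\eps\log\log\frac1\eps)$ sweeps of Corollary~\ref{cor:sparse}, each of bounded range, are optimal among local schemes up to the factor $\log\log\frac1\eps$.

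\section{Conclusion}

For reversible linear Poisson systems, the Gauss step can be approximated by an iteration that never leaves the Lie group $\mathcal{G}_Q$, converges almost geometrically, and admits preconditioning by a change of basis. On mass-spring networks with (A1)--(A3) and for every fixed order, the cost per time step is linear in the number of nodes and polylogarithmic in the stiffness and the inverse accuracy. The inexact step retains the unconditional stability and the reversibility of the integrator, and it keeps smoothly weighted band energies for all times up to a multiple of the solver tolerance.

These are complexity results. The constants in our proofs are large, we have not optimized them, and we report no numerical experiments. Whether comparable bounds hold without reversibility, or for stiff networks with arbitrary graphs and unbounded contrast, remains open.

\end{document}
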